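# ON THE GAPS BETWEEN THE STATIONARY VALUES OF A SECOND-DEGREE POLYNOMIAL ON THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

**1. The problem.** Let $A$ be a bounded Hermitian operator on a separable complex Hilbert space $\mathcal H$, of finite or infinite dimension, and let $c\in\mathcal H$. Writing $x^Hy$ for the inner product, consider

$$\Phi(x)=x^HAx-2\operatorname{Re}c^Hx \tag{1.1}$$

on the unit sphere of $\mathcal H$. The points at which $\Phi$ is stationary are the solutions of

$$(A-\lambda I)x=c,\qquad x^Hx=1,\qquad \lambda\text{ real}. \tag{1.2}$$

Following Forsythe and Golub [6], we call the set $\Lambda$ of multipliers $\lambda$ in (1.2) the *spectrum* of $\Phi$. Their polynomial $(x-b)^HA(x-b)$ differs by a constant from (1.1) with $c=Ab$. Let $\mathcal V$ be the set of stationary values of $\Phi$.

If $c=0$, then $\mathcal V$ is the set of eigenvalues of $A$. It is countable, and its points may be as closely spaced as we please. A linear term changes both facts: it forces gaps to open in $\mathcal V$, and yet it allows $\mathcal V$ to be uncountable. We therefore pose the problem:

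$$\text{how large must the gaps in }\mathcal V\text{ be, regardless of the dimension?} \tag{1.3}$$

We give a global answer and a local one, which are collected in Theorem (5.1). In finite dimension, with $c\ne0$, *the squares of the gaps between consecutive stationary values add up to more than $\pi^2\|c\|^2$*. No larger constant serves in all dimensions.

The local answer is expressed by the Marcinkiewicz integral. For a function $\varphi\ge0$ and a set $\Gamma\subset\mathbb R$, put

$$M[\varphi](s)=\int_{s-1}^{s+1}\frac{\varphi(u)}{(u-s)^2}\,du,\qquad M_\Gamma=M[\operatorname{dist}(\cdot,\Gamma)]. \tag{1.4}$$

When infinite dimension is allowed, *a compact set $\Gamma$ is the set of stationary values of some $\Phi$ if and only if $M_\Gamma=\infty$ at all but countably many points of $\Gamma$*. The same condition describes the compact spectra, and a small modification covers sets that are not compact. In §6 we deduce that $\mathcal V$ always has measure zero, but may be the ternary Cantor set or have Hausdorff dimension 1. In §7 the global answer is applied to free convolution.

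For matrices, Forsythe and Golub [6] showed that there are at most $2n$ stationary values in dimension $n$, and that they are ordered like their multipliers. Spjøtvoll [14] and Gander [7] gave short algebraic proofs of the ordering. Martínez [12] and Lucidi, Palagi and Roma [11] studied the local minima and the number of stationary values. In Hilbert space, Kupka [9] found a cubic polynomial whose critical values fill an interval. Lerario, Rizzi and Tiberio [10], extending work of Yomdin, proved Sard theorems under quantitative compactness or approximation hypotheses. Bates and Norton [1] described the critical values of smooth functions of one variable by sums of powers of the gaps. We have not found (1.3) considered in this literature.

Our starting point is the feature of [6] that the algebraic proofs removed, namely a curve in the plane of complex multipliers. The same curve was found by Biane [3] in free probability; see also [2]. We use his description of it, the classical length-area method, and the angular derivative criterion of Rodin and Warschawski [13] and Burdzy [4]. The quoted results are stated in §8.

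Let $\mu$ be the spectral measure of $A$ for the vector $c$. It has compact support and total mass $\|c\|^2$. Define

$$g(z)=\int\frac{d\mu(t)}{|z-t|^2},\qquad h(z)=z+\int\frac{d\mu(t)}{z-t}, \tag{1.5}$$

where $g$ may be $+\infty$ on the real axis. For $z$ in the upper half-plane $\mathbb C^+$,

$$\operatorname{Im}h(z)=(1-g(z))\operatorname{Im}z. \tag{1.6}$$

The next lemma is the Hilbert space form of [6, §3].

(1.7) LEMMA. *The spectrum consists of the real $\lambda$ with $g(\lambda)=1$ and the eigenvalues $\lambda$ of $A$ with $g(\lambda)<1$. Moreover $\mathcal V=h(\Lambda)$.*

*Proof.* By the spectral theorem, $(A-\lambda I)x=c$ is solvable exactly when $g(\lambda)<\infty$. The solutions then form the set $x_0+\ker(A-\lambda I)$, where $x_0$ and $c$ are orthogonal to the kernel and $\|x_0\|^2=g(\lambda)$. This gives the first statement. For a solution of norm 1 we have $\Phi(x)=\lambda-c^Hx_0=h(\lambda)$. ∎

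Suppose that $c\neq0$. Since $g(u+iy)$ decreases strictly as $y>0$ increases, we may define

$$v(u)=\inf\{y>0:g(u+iy)\le1\},\qquad \Omega=\{u+iy:y>v(u)\}.$$

The nonreal part of the graph of $v$ is the upper half of the curve $G$ of [6]. By (8.1), $h$ maps $\Omega$ conformally onto $\mathbb C^+$ and is a homeomorphism of the closures. Let $\omega$ be the inverse map, and for real $s$ put $p(s)=\operatorname{Im}\omega(s)$. The sets

$$E=\{v=0\}=\{\lambda\in\mathbb R:g(\lambda)\le1\},\qquad Z=\{p=0\}=h(E)$$

are closed and have bounded complements. By (1.7), $\Lambda\subset E$ and $\mathcal V\subset Z$.

DEFINITION. A *gap* of a closed set is a bounded component of its complement in $\mathbb R$. To each gap $J$ of $Z$ there corresponds a gap $I$ of $E$, such that $h$ maps the graph of $v$ over $I$ onto $J$. We call this graph the *arc* of $J$, and put

$$D_J=\{u+iy:u\in I,\ 0<y<v(u)\}.$$

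By (1.6), the $D_J$ are the components of $\{z\in\mathbb C^+:\operatorname{Im}h(z)<0\}$.

**2. Special case: finite dimension.** In this section $\mathcal H$ has finite dimension and $c\ne0$. Then $h$ is a real rational function, and $E$ has finitely many gaps. At their endpoints $g=1$. Hence each gap of $Z$ is the interval between two consecutive stationary values.

(2.1) THEOREM. *The gaps $J$ of $Z$ satisfy $\sum_J|J|^2>\pi^2\|c\|^2$.*

*Proof.* The function $\omega$ is algebraic. It is analytic across the real axis except at finitely many points $s_0$, near which $\omega'(w)=O(|w-s_0|^{\epsilon-1})$ for some $\epsilon>0$. It is analytic across each $J$, because $h'(z)=0$ and $g(z)=1$ together would force $(z-t)^2>0$ on the support of $\mu$, and this is impossible for nonreal $z$. At infinity, $\omega(w)=w+O(1/w)$.

We may thus apply Green's formula to the harmonic function $\operatorname{Im}(\omega(w)-w)$, whose boundary values are $p$. It gives

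$$\iint_{\mathbb C^+}|\omega'-1|^2=\int p\,(1-\operatorname{Re}\omega')\,ds=\int p\,ds-\int v\,du .$$

Since $\int p\,ds=\pi\|c\|^2$ by (8.1), we have

$$\iint_{\mathbb C^+}|\omega'-1|^2+\sum_J\operatorname{area}D_J=\int p\,ds=\pi\|c\|^2. \tag{2.2}$$

Fix a gap $J$ of length $\ell$, and let $T=J\times(0,\infty)$ be the half-strip above it. We shall prove that

$$\iint_T|\omega'-1|^2+\operatorname{area}D_J\ \ge\ 2\int_Jp\,ds-\frac{\ell^2}{\pi}. \tag{2.3}$$

Adding a multiple of the identity to $A$, we may suppose that $J=(-\ell/2,\ell/2)$. Put $\delta=\ell/\pi$, and for $\zeta=\xi+i\eta$ in $T$ define the comparison function

$$m(\zeta)=\zeta+\delta\cot(\zeta/\delta).$$

It maps the two halves of the base of $T$ monotonically onto the real rays $|s|\ge\ell/2$. On the sides, $m(\pm\ell/2+i\eta)=\pm\ell/2+i(\eta-\delta\tanh(\eta/\delta))$. By the boundary correspondence, $m$ maps $T$ conformally onto $T\cup J\cup\mathbb C^-$, where $\mathbb C^-$ is the lower half-plane. Further,

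$$m(\zeta)=\zeta-i\delta+o(1)\quad\text{uniformly as }\eta\to\infty. \tag{2.4}$$

The partial fraction expansion of the cotangent gives

$$\operatorname{Im}m(\zeta)=\eta\Big(1-\delta^2\sum_{k\in\mathbb Z}|\zeta-k\ell|^{-2}\Big).$$

The subtracted term decreases in $\eta$ from $\csc^2(\xi/\delta)>1$ to 0. So $\operatorname{Im}m$ changes sign exactly once on each vertical line of $T$.

Delete from $T$ the line $\xi=0$ and the finitely many vertical lines on which $m$ takes a critical value of $h$. Put $\kappa=\omega\circ m$ where $\operatorname{Im}m\ge0$, and continue $\kappa$ down the remaining lines as a branch of $h^{-1}\circ m$. The result is holomorphic, and it is one-to-one because $h\circ\kappa=m$. Where $\operatorname{Im}m<0$ it takes its values in $D_J$.

As $\eta\to0$, any limit point $z$ of $\kappa(\xi+i\eta)$ lies in $\overline{D_J}$, and $h(z)=m(\xi)$ is a real number outside $\bar J$. Such a point lies neither in $D_J$ nor on the arc of $J$, so it is real. Thus $\operatorname{Im}\kappa(\xi+i\eta)\to0$.

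Now let $T_N=J\times(0,N)$, and let $Y$ be the supremum of $\operatorname{Im}m$ on $T_N$. By (2.4), $Y=N-\delta+o(1)$ as $N\to\infty$, and $\operatorname{Im}\kappa(\xi+iN)=Y+o(1)$ uniformly in $\xi$. Hence $\kappa$ maps each remaining vertical segment of $T_N$ onto a curve of length at least $Y+o(1)$. These curves lie in the union of $\omega(T_Y)$, $D_J$ and the arc of $J$. By Schwarz's inequality on each segment,

$$\iint_{T_Y}|\omega'|^2+\operatorname{area}D_J\ \ge\ \iint_{T_N}|\kappa'|^2\ \ge\ \frac{\ell\,(Y+o(1))^2}{N}=\ell(Y-\delta)+o(1).$$

On the other hand,

$$\iint_{T_Y}\operatorname{Re}\omega'=\int_J\big(\operatorname{Im}\omega(s+iY)-p(s)\big)\,ds=\ell Y-\int_Jp\,ds+o(1).$$

Expanding $|\omega'-1|^2$ and letting $N\to\infty$, we obtain (2.3).

Finally, add the inequalities (2.3) over all $J$. The half-strips are disjoint, and $\omega'-1$ does not vanish identically outside them. So (2.2) gives

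$$\pi\|c\|^2>2\pi\|c\|^2-\frac1\pi\sum_J|J|^2,$$

which is the theorem. ∎

(2.5) THEOREM. *Let $A=\operatorname{diag}(1,\dots,n)$ and $c=\pi^{-1}(1,\dots,1)^T$, so that $\pi^2\|c\|^2=n$. Then the squares of all the gaps of $\mathcal V$ add up to $n+O(\log n)$.*

*Proof.* The lower bound is (2.1). For the upper bound, note that

$$g(\lambda)=\pi^{-2}\sum_{j=1}^n(\lambda-j)^{-2}<\csc^2\pi\lambda .$$

So every half-integer lies in $E$. Since $g$ is convex between its poles, $\Lambda$ consists of $2n$ points $\alpha_k,\beta_k$ with $k-\frac12<\alpha_k<k<\beta_k<k+\frac12$. As $h$ is increasing on $E$,

$$h(\beta_k)-h(\alpha_k)\le h(k+\tfrac12)-h(k-\tfrac12)=1+\frac1{\pi^2}\Big(\frac1{k-\frac12}+\frac1{n-k+\frac12}\Big).$$

The squares of these bounds add up to $n+O(\log n)$. On $[\beta_k,\alpha_{k+1}]$, for $1\le k<n$,

$$h'(\lambda)=1-g(\lambda)\le\csc^2\pi\lambda-g(\lambda)\le\frac2{\pi^2}\Big(\frac1k+\frac1{n-k}\Big).$$

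Hence the squares of the other gaps add up to $O(1)$. ∎

**3. General case: a necessary condition.** From now on the dimension is unrestricted. We first enclose the gaps of a closed set under a Lipschitz graph.

(3.1) LEMMA. *Let $K$ be a closed set with bounded complement, and let $s_0\in K$ satisfy $M_K(s_0)<\infty$. Then there is a Lipschitz function $\varphi\ge0$ of compact support such that*

(a) *$\varphi(s_0)=0$ and $M[\varphi](s_0)<\infty$;*

(b) *$\varphi\ge|J|$ on the closure of every gap $J$;*

(c) *for all but finitely many gaps $J$, we have $\varphi\ge3|J|$ within distance $3|J|$ of the midpoint of $J$.*

*Proof.* At an endpoint of a gap $M_K$ is infinite, so $d_J=\operatorname{dist}(s_0,J)>0$. The gap $J$ contributes at least $|J|^2/(4(d_J+|J|)^2)$ to the finite integral $\int\operatorname{dist}(u,K)(u-s_0)^{-2}du$. It follows that $\sum(|J|/d_J)^2<\infty$.

Call $J$ *regular* if $d_J\ge12|J|$; all but finitely many gaps are regular. For a regular gap with midpoint $u_J$, put $\varphi_J(u)=\max(6|J|-|u-u_J|,0)$. Its support is at distance at least $d_J/2$ from $s_0$, so $M[\varphi_J](s_0)\le144(|J|/d_J)^2$. For each other gap, choose a Lipschitz function $\varphi_J\ge0$ of compact support which vanishes near $s_0$ and is at least $|J|$ on $\bar J$. Then $\varphi=\sup_J\varphi_J$ has the required properties. ∎

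In the next proof, $R_\varphi$ is the region above the graph of $\varphi$, and $U_\varphi$ is its positive harmonic function, as defined before (8.4).

(3.2) THEOREM. *If $\lambda_0$ is real and $g(\lambda_0)=1$, then $M_E(\lambda_0)=\infty$ and $M_Z(h(\lambda_0))=\infty$.*

*Proof for $E$.* Let $I=(\alpha,\beta)$ be a gap of $E$, and let $u=\theta\alpha+(1-\theta)\beta\in I$. If $z=u+i|I|/2$, then for every real $t$,

$$|z-t|^2\ge(u-t)^2+\theta(1-\theta)|I|^2=\theta(\alpha-t)^2+(1-\theta)(\beta-t)^2 .$$

Convexity of the reciprocal gives $g(z)\le\theta g(\alpha)+(1-\theta)g(\beta)\le1$. Thus $v\le|I|/2$ on $I$.

Suppose that $M_E(\lambda_0)<\infty$, and take $\varphi$ from (3.1) with $K=E$ and $s_0=\lambda_0$. Then $R_\varphi\subset\Omega$. The function $\operatorname{Im}h-U_\varphi$ is bounded on $R_\varphi$ and nonnegative on its boundary, so it is nonnegative. By (1.6) and (8.4),

$$1-g(\lambda_0)=\lim_{\eta\to0}\frac{\operatorname{Im}h(\lambda_0+i\eta)}{\eta}\ge\lim_{\eta\to0}\frac{U_\varphi(\lambda_0+i\eta)}{\eta}>0,$$

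a contradiction.

*Proof for $Z$.* Put $s_0=h(\lambda_0)$, suppose that $M_Z(s_0)<\infty$, and take $\varphi$ from (3.1) with $K=Z$. We now use the region $R_{-\varphi}$, which contains $\mathbb C^+$ and the closure of every gap. Choose $L\ge1$ so large that $U=LU_{-\varphi}$ satisfies $U\ge p$ on the finitely many gaps excluded in (3.1)(c). We claim that

$$\operatorname{Im}\omega\le U\quad\text{in }\mathbb C^+. \tag{3.3}$$

By (8.4), this implies $\operatorname{Im}\omega(s_0+i\eta)=O(\eta)$. Then (8.3) gives $g(\lambda_0)<1$, which is the desired contradiction.

To prove (3.3), let $q=\sup_{\mathbb R}(p-U)$. The function $\operatorname{Im}\omega-U$ is bounded above in $\mathbb C^+$, so it is at most $q$ there. Suppose that $q>0$. Then the supremum is attained at a point $s_1$ of a gap $J$ for which (3.1)(c) holds.

Let $B$ be the open disk with diameter $J$. The concentric disk with six times the radius lies in $R_{-\varphi}$. Harnack's inequality therefore gives

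$$\max_{\bar B}U\le(7/5)^2\min_{\bar B}U\le2\min_{\bar B}U .$$

Consequently $P=\max_{\bar J}p$ satisfies

$$P\le q+2\min_{\bar B}U. \tag{3.4}$$

Let $\chi$ be the harmonic measure of $J$ in $\mathbb C^-$. The function $\operatorname{Im}z-P\chi(h(z))$ is bounded and harmonic in $D_J$. Its upper limits are nonpositive both at real boundary points and on the arc of $J$. Hence

$$\operatorname{Im}z\le P\chi(h(z))\quad\text{in }D_J. \tag{3.5}$$

Now consider $k(z)=\operatorname{Im}z-U(h(z))$ on the open set $O=\{z\in D_J:h(z)\in B\}$. The boundary points of $O$ are of three kinds.

- At real points, the upper limit of $k$ is at most 0.
- On the arc of $J$, we have $k=(p-U)\circ h\le q$.
- At points of $D_J$ with $h(z)\in\partial B$, we have $\chi(h(z))=\frac12$, and so $k\le q/2$ by (3.4) and (3.5).

Thus $k\le q$ in $O$. We also have $k=(\operatorname{Im}\omega-U)\circ h\le q$ in $\bar\Omega$. The set $\bar\Omega\cup O$ contains a neighborhood of the nonreal point $\omega(s_1)$, in which $k$ is harmonic, and $k(\omega(s_1))=q$. So $k$ is constant in this neighborhood, and therefore $\operatorname{Im}\omega-U\equiv q$ in $\mathbb C^+$. This is impossible, since $\operatorname{Im}\omega$ and $U$ both vanish at $s_0$. Hence (3.3) holds. ∎

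**4. General case: construction of examples.** The functions $g,h,v$ and the sets $E,Z$ are defined for any nonzero finite positive measure $\mu$ of compact support. In this section we prescribe the curve and recover the measure from it.

(4.1) LEMMA. *Let there be given a nonempty family of disjoint open intervals $Q\subset(-r,r)$, with angles $0<a_Q\le\pi/12$. Over each $Q$ draw the circular arc in $\mathbb C^+$ which has chord $Q$ and meets it at the angle $a_Q$. Let $\varphi$ be the function whose graph consists of these arcs and the rest of the real axis. Then there is a measure $\mu$ on $[-r,r]$ such that*

(a) *$v=\varphi$, and $g=\infty$ on every $Q$;*

(b) *if $\varphi(\lambda)=0$, then $g(\lambda)\le1$, with equality if and only if $M[\varphi](\lambda)=\infty$;*

(c) *$\operatorname{Re}h'\ge|\operatorname{Im}h'|$ throughout $\mathbb C^+$.*

*Proof.* The function $\varphi$ is Lipschitz with constant $\tan(\pi/12)$. On $R_\varphi$ let $h$ be the conformal map $f_\varphi$ of §8.

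Let $\sigma$ be the reflection in the circle carrying the arc over $Q$. It maps the cap between $Q$ and that arc onto the region between the arcs with angles $a_Q$ and $2a_Q$. This region, together with its upper arc, lies above $Q$ and hence in $R_\varphi$. So the formula $h(z)=\overline{h(\sigma z)}$ continues $h$ into the cap. The continuation extends continuously to $Q$, and $\operatorname{Im}h<0$ in the cap and on $Q$.

In this way $h$ becomes holomorphic in $\mathbb C^+$. We have $\operatorname{Im}h\le\operatorname{Im}z$ in $R_\varphi$ by the maximum principle, and trivially elsewhere. By (8.5), $h$ has the form (1.5). Now (a) follows from (1.6), and (b) from (1.6) and (8.4).

For (c), let $\pi/12\le\beta\le11\pi/12$ and $\epsilon>0$. Translation by $\epsilon e^{i\beta}$ maps $R_\varphi$ into itself, so the maximum principle gives $\operatorname{Im}h(z+\epsilon e^{i\beta})\ge\operatorname{Im}h(z)$ in $R_\varphi$. Thus $\operatorname{Im}(e^{i\beta}h')\ge0$ for all these $\beta$, which means that $|\arg h'|\le\pi/12$ in $R_\varphi$.

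In a cap whose circle has center $z_0$ and radius $r_0$,

$$h'(z)=-\frac{r_0^2}{(z-z_0)^2}\,\overline{h'(\sigma z)} .$$

Here $z-z_0$ makes an angle of at most $a_Q$ with the upward vertical. Hence $|\arg h'|\le\pi/12+2a_Q\le\pi/4$. On the arcs, (c) holds by continuity. ∎

(4.2) THEOREM. *Let $K$ be a closed set whose complement is bounded and not empty. Let $X\subset K$ be a $G_\delta$ set on which $M_K=\infty$. Then*

(a) *there is a measure with $E=K$ and $\{\lambda\in\mathbb R:g(\lambda)=1\}=X$;*

(b) *there is a measure with $Z=K$ and $h(\{\lambda\in\mathbb R:g(\lambda)=1\})=X$.*

*Proof of* (a). Write $K\setminus X=\bigcup_{k\ge1}F_k$ with $F_k$ closed. We use (4.1) to construct measures $\mu_0,\mu_1,\dots$, and attach the same subscripts to their functions.

For $\mu_0$, take the gaps of $K$ as the intervals and $\pi/12$ as every angle. Then $\varphi_0\ge\tan(\pi/24)\operatorname{dist}(\cdot,K)$. So $g_0\le1$ on $K$, $g_0=1$ on $X$, and $g_0=\infty$ off $K$.

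For $k\ge1$, take a Whitney decomposition [15, Chap. VI] of $\mathbb R\setminus K$. It consists of disjoint open intervals $Q$ which cover all but countably many points of this set and satisfy $|Q|\le\operatorname{dist}(Q,K)\le4|Q|$. Put

$$a_Q=\frac\pi{12}\min\{1,\operatorname{dist}(Q,F_k)\}.$$

Again $g_k\le1$ on $K$. For $u\in Q$ we have $\varphi_k(u)\le a_Q|Q|\le\operatorname{dist}(u,F_k)^2$. Hence $M[\varphi_k]\le2$ on $F_k$, and so $g_k<1$ on $F_k$.

If $\lambda\in X$, the angles of the intervals near $\lambda$ are at least some $a>0$. For these intervals,

$$\int_Q\varphi_k\ge\tfrac14|Q|^2\tan(a/2),\qquad \int_Q\operatorname{dist}(\cdot,K)\le5|Q|^2,$$

and $(u-\lambda)^2$ varies by a factor of at most 4 on $Q$. So $M_K(\lambda)=\infty$ implies $M[\varphi_k](\lambda)=\infty$, and $g_k=1$ on $X$.

The $\mu_k$ are carried by one bounded interval. Their masses are bounded, since $g_k\le1$ at any fixed point of $K$. Put

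$$\mu=\sum_{k\ge0}2^{-k-1}\mu_k .$$

The weights add up to 1, so $g$ and $h$ are the same averages of the $g_k$ and $h_k$. Hence $g=1$ on $X$, $g<1$ on $K\setminus X$, and $g=\infty$ off $K$. This proves (a).

*Proof of* (b). The idea is to reflect the curve just constructed in the real axis. Inequality (4.1)(c) survives the averaging. Therefore $\operatorname{Im}h$ is nondecreasing in each direction $e^{i\beta}$ with $\pi/4\le\beta\le3\pi/4$. Since $\Omega=\{z\in\mathbb C^+:\operatorname{Im}h>0\}$, it follows that $v$ is Lipschitz with constant 1. So $h=f_v$ on $\Omega$, and (1.6) and (8.4) show that

$$\{v=0\}=K,\qquad \{s\in K:M[v](s)=\infty\}=X. \tag{4.3}$$

Let $\tilde h:\mathbb C^+\to R_{-v}$ be the inverse of $f_{-v}$. The function $\operatorname{Im}\tilde h-\operatorname{Im}z$ is bounded, with nonpositive boundary values. By (8.5), $\tilde h$ has the form (1.5) for a measure $\tilde\mu$.

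For this measure, $\tilde\omega$ is the restriction of $f_{-v}$ to the closed upper half-plane, so $\operatorname{Im}\tilde\omega=U_{-v}$ there. On the real axis $U_{-v}$ vanishes exactly on $K$. Thus $\tilde Z=K$. For $s\in K$, Lemmas (8.3) and (8.4) show that $\tilde g(\tilde\omega(s))=1$ if and only if $M[v](s)=\infty$. By (4.3), this happens exactly when $s\in X$. ∎

**5. The main result.** The preceding sections combine as follows.

(5.1) THEOREM. (I) *Let $\mathcal H$ have finite dimension, let $c\ne0$, and let $\Phi_1<\dots<\Phi_N$ be the stationary values of* (1.1) *on the unit sphere. Then*

$$\sum_{k=1}^{N-1}(\Phi_{k+1}-\Phi_k)^2>\pi^2\|c\|^2 .$$

*The constant $\pi^2$ is the largest that is valid in all dimensions.*

(II) *For a bounded set $\Gamma\subset\mathbb R$, the following are equivalent.*

(a) *$\Gamma$ is the set of stationary values of a polynomial* (1.1) *on the unit sphere of some separable Hilbert space.*

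(b) *$\Gamma$ is the spectrum of such a polynomial.*

(c) *$\Gamma$ is the union of a countable set and a $G_\delta$ set on which $M_\Gamma=\infty$.*

*If $\Gamma$ is compact, then* (c) *says that $M_\Gamma=\infty$ at all but countably many points of $\Gamma$.*

*Proof.* Part (I) follows from (2.1) and (2.5).

For (II), consider first a given $\Phi$. Since $\mathcal H$ is separable, $A$ has only countably many eigenvalues. This proves (c) for $\Lambda$ and $\mathcal V$ when $c=0$. When $c\ne0$, the set $X=\{\lambda\in\mathbb R:g(\lambda)=1\}$ is a $G_\delta$, because $g$ is lower semicontinuous. So is $h(X)$, because $h$ is a homeomorphism of $E$ onto the closed set $Z$. By (1.7), $\Lambda\setminus X$ and $\mathcal V\setminus h(X)$ are countable. Finally $M_\Lambda\ge M_E$ and $M_{\mathcal V}\ge M_Z$. Thus (3.2) shows that each of (a) and (b) implies (c).

Conversely, let $\Gamma=X\cup C$, where $C$ is countable and $X$ is a $G_\delta$ set on which $M_\Gamma=\infty$. Choose $r$ with $\Gamma\subset(-r+2,r-2)$, and put $K=\bar\Gamma\cup\{u:|u|\ge r\}$. Then $M_K=M_\Gamma$ on $\Gamma$.

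Take $\mu$ from (4.2)(a). Let $\mathcal H=L^2(\mu)\oplus\ell^2(C)$, let $A$ be multiplication by the variable on both summands, and let $c=1\oplus0$. The spectral measure of $c$ is $\mu$. The eigenvalues of $A$ are the points of $C$, where $g\le1$, and the atoms of $\mu$, where $g=\infty$. By (1.7), $\Lambda=X\cup C=\Gamma$.

The same construction, with the measure of (4.2)(b) and with $\omega(C)$ in place of $C$, gives $\mathcal V=\Gamma$.

The last statement holds because a compact set with countably many points removed is a $G_\delta$. ∎

*Remark.* Adding a multiple of the identity to $A$ translates $\Lambda$ and $\mathcal V$, and can make $A$ invertible. So (II) also describes, up to translation, the sets arising from polynomials in the form $(x-b)^HA(x-b)$ of [6]. In fixed dimension $n$, Theorems (2.1) and (2.5) place the best constant in (I) between $\pi^2$ and $\pi^2+O(n^{-1}\log n)$. We have not determined it exactly.

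**6. Cantor sets of stationary values.** We first note that Sard's theorem holds for our problem, with no compactness assumption on $A$.

(6.1) THEOREM. *The sets $\Lambda$ and $\mathcal V$ have Lebesgue measure zero.*

*Proof.* We use Marcinkiewicz's argument [15, Chap. I]. Let $K$ be closed, with bounded complement. For $u\notin K$ we have $\int_K(u-s)^{-2}ds\le2/\operatorname{dist}(u,K)$. Hence $\int_KM_K\le2|\mathbb R\setminus K|$, and $M_K$ is finite almost everywhere on $K$. Apply this to $E$ and $Z$, and use (1.7) and (3.2). ∎

Not every compact null set occurs, however. Given numbers $0<\epsilon_k<1$, start from $[0,1]$, and at stage $k=1,2,\dots$ remove from each remaining interval its open middle part of relative length $\epsilon_k$. The resulting Cantor set $\Gamma$ has measure zero exactly when $\sum\epsilon_k=\infty$.

(6.2) THEOREM. *This Cantor set is a set of stationary values, or a spectrum, if and only if $\sum\epsilon_k^2=\infty$.*

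*Proof.* Let $L_k$ be the length of the intervals left after stage $k$. For $s\in\Gamma$, let $I_k$ be the one containing $s$. The gap removed from $I_{k-1}$ contributes at least $\epsilon_k^2/4$ to $M_\Gamma(s)$. So $M_\Gamma=\infty$ on all of $\Gamma$ if $\sum\epsilon_k^2=\infty$.

Suppose that $\sum\epsilon_k^2<\infty$. Then $L_{k+1}\ge\theta L_k$ for some $\theta>0$ and all $k$. There are uncountably many $s$ whose sequence of left and right choices never has three equal terms in succession. Such an $s$ is at distance at least $L_{k+3}$ from both ends of $I_k$, for every $k$. Hence $|u-s|\ge\theta^4L_k$ on $I_k\setminus I_{k+1}$. Also

$$\int_{I_k}\operatorname{dist}(u,\Gamma)\,du=\sum_{j\ge1}2^{j-1}\frac{(\epsilon_{k+j}L_{k+j-1})^2}{4}\le L_k^2\sum_{j\ge1}2^{-j-1}\epsilon_{k+j}^2 .$$

Summing over $k$, we find that $M_\Gamma(s)<\infty$. Both assertions now follow from (5.1). ∎

Thus the ternary Cantor set occurs. So does the set with $\epsilon_k=(k+1)^{-1/2}$, which has Hausdorff dimension 1 because $\epsilon_k\to0$. The null set with $\epsilon_k=(k+1)^{-1}$ does not occur.

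No condition on Hausdorff dimension can replace (5.1)(c). Given any uncountable compact set $\Gamma$, we can add countably many points, accumulating only on $\Gamma$, to obtain a compact set $\Gamma'$ with $\operatorname{dist}(u,\Gamma')\le\operatorname{dist}(u,\Gamma)^2$ near $\Gamma$. Then $M_{\Gamma'}<\infty$ on $\Gamma$, so $\Gamma'$ does not occur. In particular, some compact sets of dimension 0 are excluded.

**7. An application to free convolution.** Let $\rho$ be a probability measure of compact support, and let $\gamma_\tau$ be the semicircle law of variance $\tau>0$. Biane [3] showed that the free convolution $\rho\boxplus\gamma_\tau$ has a continuous density, bounded by $1/(\pi\sqrt\tau)$. Hence the lengths $\ell_j$ of the maximal intervals on which the density is positive satisfy $\sum\ell_j\ge\pi\sqrt\tau$. Theorem (2.1) shows that the same bound holds for the smaller quantity $(\sum\ell_j^2)^{1/2}$.

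(7.1) THEOREM. *For every compactly supported $\rho$ we have $\sum\ell_j^2\ge\pi^2\tau$, and the constant is best possible.*

*Proof.* Put $\mu=\tau\rho$. By (8.1), the intervals in question are the gaps of $Z$, so that

$$\sum\ell_j^2=4\int\operatorname{dist}(s,Z)\,ds .$$

For $\lambda\in E$ we have $\mu([\lambda-r,\lambda+r])\le r^2$. A covering argument then gives $\mu(E)=0$.

Enumerate the gaps of $E$. Cut each of the first $n$ gaps into finitely many intervals shorter than $1/n$, and move the mass of each interval to its center of gravity. Discard the remaining mass. The resulting finitely supported measures $\mu_n$ converge weakly to $\mu$. By Jensen's inequality, $g_n\le g$ on $E$. So $E\subset E_n$ and $h_n(E)\subset Z_n$.

For fixed $\eta>0$, we have $h_n(\lambda+i\eta)\to h(\lambda+i\eta)$ uniformly for real $\lambda$. By (8.2), each of $h_n$ and $h$ changes by at most $2\eta$ between $\lambda\in E$ and $\lambda+i\eta$. Hence $h_n\to h$ uniformly on $E$. All the sets $h_n(E)$ contain the complement of one bounded interval. Therefore (2.1) gives

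$$\pi^2\mu_n(\mathbb R)\le4\int\operatorname{dist}(s,h_n(E))\,ds\ \longrightarrow\ 4\int\operatorname{dist}(s,Z)\,ds .$$

The left side tends to $\pi^2\tau$. Sharpness follows from (2.5). ∎

**8. Lemmas on conformal maps.** We gather here the function theory used above. Of the four lemmas, only (8.3) is proved; the others are quoted. In unbounded regions, the maximum principle has been used in the form which ignores the point at infinity for a harmonic function that is bounded above.

(8.1) LEMMA (Biane [3]). *Let $\mu$ be a nonzero finite positive measure of compact support. Then $v$ is continuous and has compact support. The function $h$ of* (1.5) *is conformal in $\Omega$ and maps $\bar\Omega$ homeomorphically onto the closed upper half-plane. The map $u\mapsto h(u+iv(u))$ is an increasing homeomorphism of $\mathbb R$. If $\mu=\tau\rho$ with $\rho$ a probability measure, then $p/(\pi\tau)$ is the density of $\rho\boxplus\gamma_\tau$. In particular, $\int p\,ds=\pi\mu(\mathbb R)$.*

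Since $g\le1$ on $\bar\Omega$, Schwarz's inequality shows that for $z,z'\in\bar\Omega$,

$$|h(z)-z|\le\mu(\mathbb R)^{1/2},\qquad |h(z)-h(z')-(z-z')|\le|z-z'|\sqrt{g(z)g(z')}. \tag{8.2}$$

(8.3) LEMMA. *Let $\lambda\in E$ and $s=h(\lambda)$. Then $g(\lambda)<1$ if and only if $\operatorname{Im}\omega(s+i\eta)=O(\eta)$ as $\eta\downarrow0$.*

*Proof.* Put $z=\omega(s+i\eta)$, so that $z\to\lambda$ as $\eta\downarrow0$. If $g(\lambda)<1$, then (8.2) gives $(1-\sqrt{g(\lambda)})\,|z-\lambda|\le\eta$. Conversely, if $\operatorname{Im}z\le L\eta$, then (1.6) gives $g(z)\le1-1/L$. Fatou's lemma yields the same bound for $g(\lambda)$. ∎

For a real Lipschitz function $\varphi$ of compact support, let $R_\varphi=\{u+iy:y>\varphi(u)\}$. Let $f_\varphi$ be the conformal map of $R_\varphi$ onto $\mathbb C^+$ with $f_\varphi(z)=z+O(1/z)$ at infinity, and put $U_\varphi=\operatorname{Im}f_\varphi$. The map $f_\varphi$ extends to a homeomorphism of the closures and, by reflection, to a punctured neighborhood of infinity. Thus $U_\varphi$ is positive in $R_\varphi$, vanishes continuously on the boundary, and differs from $\operatorname{Im}z$ by a bounded function.

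The next lemma is the case of one-signed $\varphi$ in the angular derivative criterion for Lipschitz regions, which is due to Rodin and Warschawski [13] and Burdzy [4]. See also Carroll [5] and Gardiner [8].

(8.4) LEMMA. *Let $\varphi\ge0$ be Lipschitz with compact support, and let $\varphi(s)=0$. If $M[\varphi](s)<\infty$, then the quotients*

$$\frac{U_\varphi(s+i\eta)}{\eta}\qquad\text{and}\qquad\frac{U_{-\varphi}(s+i\eta)}{\eta}$$

*have finite positive limits as $\eta\downarrow0$. If $M[\varphi](s)=\infty$, then the first tends to $0$ and the second to $+\infty$.*

The last lemma is Nevanlinna's representation theorem, applied to $z-h(z)$.

(8.5) LEMMA. *Let $h$ be holomorphic in $\mathbb C^+$, with $\operatorname{Im}h(z)\le\operatorname{Im}z$. Suppose that $h$ continues analytically to $|z|>r$, is real at the real points there, and equals $z+O(1/z)$ at infinity. Then $h$ has the form* (1.5) *for a finite positive measure $\mu$ on $[-r,r]$.*
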